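# A Conditional All-or-Nothing Threshold for Pure Private Mean Estimation, and a Separation from Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson, Bakshi, Majid and Tiegel gave polynomial-time algorithms under pure differential privacy for two Gaussian problems with unknown covariance: linear regression, and mean estimation in Mahalanobis distance. Both use at least $d^2$ samples. We determine, up to factors $d^{o(1)}$, how far this can be lowered when the privacy parameter and the success probability are constants and the a priori range $B$ of the parameters satisfies $d^{32}\le B\le e^{d}$. Our algorithms are unconditional. Our lower bounds assume that known methods for certifying that a random subspace contains no sparse vector are essentially optimal.

For mean estimation, with the covariance bounded above and below, there is an all-or-nothing threshold at $n=d^{4/3}\log^{2/3}B$ samples. Just above it, the non-private error $O(\sqrt{d/n})$ is attainable. A polynomial factor below it, no efficient algorithm attains even error $\sqrt B$. Regression instead has a smooth tradeoff: for $1\le\alpha\le\sqrt B$, prediction error $\alpha$ takes $(d/\alpha)^{4/3}+d\log B$ samples.

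The main tool for the threshold is a smoothing lemma. It shows that randomly rotating pairs of Gaussian records spreads the output of any private, approximately translation-equivariant estimator in every direction.

## 1 Introduction

The error of a statistical estimate is naturally measured in a geometry set by the covariance of the data. That geometry is usually unknown, and releasing it privately is expensive. A line of work beginning with [BGS+21] shows that one can often be accurate in this geometry without releasing it.

Anderson, Bakshi, Majid and Tiegel [ABMT25] achieved this in polynomial time under pure differential privacy. For both regression and covariance-aware mean estimation, they reach error $\alpha<1$ with constant probability from
$$\tilde O\Big(\frac{d^2}{\alpha^2}+\frac d{\alpha\varepsilon}+\frac{d\log B}\varepsilon\Big)$$
samples, where $B$ is the range of the parameters. Inefficient estimators avoid the quadratic term [AUZ23].

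The evidence in [ABMT25] that efficient estimators need this term applies to algorithms that fail with probability $2^{-\Omega(n)}$, since those are automatically robust [GH22]. It does not cover an algorithm that succeeds nine times out of ten. It also leaves open whether fewer samples suffice for a rough estimate. We therefore ask:

> *What can an efficient, purely private algorithm estimate in an unknown geometry from fewer than $d^2$ samples?*

### 1.1 Our Results

The answer is different for the two problems. We begin with mean estimation.

**Definition 1.1 (Pure Differential Privacy [DMNS06]).** An algorithm is $\varepsilon$-DP if replacing one record changes the probability of any output event by a factor of at most $e^\varepsilon$. Throughout, $0<\varepsilon\le1$.

**Problem 1.2 (Covariance-Aware Mean Estimation).** Given $n$ samples from $\mathcal N(\mu,\Sigma)$, where $\|\mu\|\le R$ and $I/L\preceq\Sigma\preceq R^2I$, output $\hat\mu$ with $\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le\alpha$.

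We write $B=R\sqrt L$ and assume $B\ge2$. Ignoring the data and outputting zero gives error at most $B$.

Our lower bounds are reductions from the following task. Call $u_1,\dots,u_N\in\mathbb R^m$ *$t$-degenerate* if all but at most $t$ of them lie in a hyperplane through the origin. For a full-rank matrix with these rows, this says that its column span contains a nonzero $t$-sparse vector. An *$(N,m,t)$-refuter* is a randomized test with two properties:

- It accepts independent $\mathcal N(0,I_m)$ vectors with probability at least $0.6$.
- It accepts every $t$-degenerate input with probability at most $0.1$.

**Conjecture 1.3 (Sparse Vector Refutation).** Fix $\gamma>0$, and let $N=N(m)\ge m$ and $t=t(m)\le N/2$ satisfy $N^3\le t^2m^{2-\gamma}$. Then no polynomial-time algorithm is an $(N,m,t)$-refuter for all large $m$.

This is the refutation version of the planted sparse vector problem [BKS14]. It follows from hardness of detecting a planted Bernoulli–Gaussian vector in the same regime. Known certificates work down to about $N^3=t^2m^2$ [DHPT25], and low-degree lower bounds match this [MW21, DHPT25].

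**Theorem 1.4 (Nothing Below the Threshold).** *Assume Conjecture 1.3 and fix $\gamma>0$. Let $1\le\alpha\le B/d^{16}$ and $\ell=\log(B/\alpha)$, with $\log B\le\mathrm{poly}(d)$. If*
$$d\ell/\varepsilon\le n\le d^{4/3-\gamma}(\ell/\varepsilon)^{2/3},$$
*then no polynomial-time $\varepsilon$-DP algorithm solves Problem 1.2 with probability $2/3$.*

The conclusion extends to smaller $n$, since samples can be ignored, and to smaller $\alpha$. Thus, with $d^{4/3-\gamma}$ samples and $B\ge d^{16}$, no efficient algorithm beats the guarantee of the zero estimator by a factor $d^{16}$. We have not optimized this exponent.

**Theorem 1.5 (Optimal Error Above the Threshold).** *For every $\alpha>0$, a polynomial-time $\varepsilon$-DP algorithm solves Problem 1.2 with probability $0.9$ whenever*
$$n\ge\tilde\Omega\Big(\frac1\varepsilon\Big(\frac d{\alpha^2}+d\log B+d^{4/3}\log^{2/3}B\Big)\Big).$$
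*In particular, for constant $\varepsilon$ and $n$ above the last two terms, its error is $O(\sqrt{d/n})$.*

### 1.2 A Separation from Regression

**Problem 1.6 (Regression).** Given $n$ samples $(x,y)$ with $x\sim\mathcal N(0,\Sigma)$ and $y=\langle\theta,x\rangle+\mathcal N(0,1)$, where $\|\theta\|\le R$ and $\Sigma\preceq LI$, output $\hat\theta$ with $\|\Sigma^{1/2}(\hat\theta-\theta)\|\le\alpha$. Again $B=R\sqrt L\ge2$.

**Theorem 1.7 (The Tradeoff for Regression).** *Let $\alpha\ge1$.*

1. *A polynomial-time $\varepsilon$-DP algorithm solves Problem 1.6 with probability $0.9$ whenever $n\ge\tilde\Omega\big((d\log B+(d/\alpha)^{4/3})/\varepsilon\big)$.*
2. *Assume Conjecture 1.3, fix $\gamma>0$, and let $2d\le B\le e^{\mathrm{poly}(d)}$. If $d/\varepsilon\le n\le d^{-\gamma}(d/\alpha)^{4/3}\varepsilon^{-2/3}$, then no polynomial-time $\varepsilon$-DP algorithm solves it with probability $2/3$.*

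Take $\varepsilon$ constant and assume the conjecture. If $B\ge d^{32}$ is polynomial in $d$, the best efficient regression error from nearly linearly many samples is $d^{1/4\pm o(1)}$. The mean estimation error at that sample size exceeds $B/d^{16}$.

The problems also differ at constant error. When $\log B=d^{1/3}$, regression is solved with the information-theoretically optimal $\tilde O(d^{4/3})$ samples, while efficient mean estimation needs $d^{14/9-o(1)}$.

| Paper | Mean estimation | Regression | Poly-time? | Privacy |
|---|---|---|---|---|
| [AUZ23] | $d\log B$ | $d\log B$ | No | Pure |
| [BHS23, KDH23, BHH+24] | $d$ | $d$ | Yes | Approximate |
| [ABMT25] | $d^2+d\log B$ | $d^2+d\log B$ | Yes | Pure |
| This paper | $d^{4/3}\log^{2/3}B+d\log B$ | $(d/\alpha)^{4/3}+d\log B$ | Yes | Pure |

*Table 1: Samples sufficient for error $\alpha\ge1$ at constant $\varepsilon$, omitting factors polylogarithmic in $n$ and $1/\delta$.*

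**Remark 1.8 (On Optimality).** Both problems need $\Omega(d/\alpha^2+d\log(B/\alpha)/\varepsilon)$ samples regardless of running time, provided $B>8\alpha$ [ABMT25, Appendix C]. So under Conjecture 1.3, the last row is tight up to $d^{o(1)}$ for $d^{32}\le B\le e^d$ and $1\le\alpha\le\sqrt B$. For mean estimation, Theorem 1.5 is also tight for $\alpha<1$.

We do not determine the dependence on small $\varepsilon$, or the regression tradeoff for $\alpha<1$. Unlike [ABMT25], we claim no robustness to outliers, and our mean estimator uses an upper bound on $\Sigma$. That upper bound only strengthens Theorem 1.4.

## 2 Technical Overview

### 2.1 From Private Estimators to Refuters

**Privacy confines the output.** Place a dataset from $\mathbb R^m$ in a random $m$-dimensional subspace of $\mathbb R^{2m}$ and add a little noise. An accurate mean estimate must lie close to that subspace.

Now suppose that all records are orthogonal to some $v\in\mathbb R^m$. The estimator cannot tell $v$ from the $m$ padding directions. An output that is small in the padding directions is therefore also small along $v$, except with probability $e^{-\Omega(d\ell)}$. By group privacy, this remains true with $t\approx d\ell/\varepsilon$ exceptional records. The exponentially small probability comes from symmetry, so constant success probability is enough.

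**Privacy also spreads the output.** One point of $v^\perp$ does not reveal degeneracy, since a typical record is such a point. We need many outputs that span $\mathbb R^m$ when the input is Gaussian. Fresh data for each output would cost a factor $m$ in samples and destroy the lower bound.

Instead we pair the rows once, and give the estimator the records $u_j\cos\phi_j+u_j'\sin\phi_j$ with fresh angles in each run. This preserves degeneracy. Under pure privacy, the output density is a bounded function of each record, and averaging a bounded function over a random circle makes it insensitive to tiny shifts.

Our embedding ensures that shifting every record shifts the output. So the output distribution, *conditioned on the rows*, is close in total variation to its own translates. Such a distribution cannot concentrate near any hyperplane, however inaccurate it is.

### 2.2 From Certificates to Private Estimators

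Both algorithms subsample the data, draw a Gaussian proposal shaped by the empirical covariance, and accept it with a data-dependent probability. After subsampling, it suffices that adding a record never raises the output density by more than a constant factor. We enforce this with a semidefinite relaxation of deleting $t$ records. On $s$ Gaussian samples, the relaxation is accurate once $s\ge\tilde\Omega(d+t+(td)^{2/3})$.

The two problems need different budgets $t$. Deleting records can collapse the proposal for the mean, so we need $t\approx d\log B$ to bring its density down to a uniform floor. For regression, the loss is monotone in the dataset, and only the normalizing constant must be stabilized. Its determinant factor is handled exactly by submodular minimization. The remaining factor needs only $t\approx d/\alpha^2$.

## 3 Related Work

**Computational lower bounds.** Georgiev and Hopkins [GH22] showed that a private estimator with failure probability $\beta$ tolerates about $\log(1/\beta)/\varepsilon$ corruptions. The closest work to ours combines this with subquadratic lower bounds for robust estimation: [DHPT25] for covariance-aware means and [ABCS26] for regression. At constant $\varepsilon$, that route gives superlinear bounds only for very small $\beta$.

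Our use of group privacy is a form of the packing argument [HT10]. Gaucher et al. [GLS+26] use a hidden random subspace to rule out finite Mahalanobis error when $n\le d-2$. Theorem 1.4 concerns sample sizes at which the problem is statistically solvable. The low-degree support for Conjecture 1.3 is evidence only, and such a prediction has failed for a different subspace recovery problem [JV26].

**Algorithms.** Gaussian noise shaped by the empirical covariance is used under approximate privacy in [BGS+21, BHS23, KDH23, BHH+24]. Our algorithms also borrow the following ideas:

- Subsampling combined with a deliberate chance of failure comes from the parity learner of [KLN+11].
- Discounting by the distance to instability follows [DL09].
- Stable scores from convex relaxations follow [HKMN23, ABMT25].
- The certification threshold $(td)^{2/3}$ is due to [DHPT25]. We give a short proof of the version we need, using the index-swapping trick from tensor certification [HSS15, BM16].

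## 4 Preliminaries

### 4.1 Notation

The symbols $\tilde O$ and $\tilde\Omega$ hide factors $C\log^Cn$ for a large absolute constant $C$. Running time counts operations on real numbers, with exact Gaussian and uniform sampling, and Conjecture 1.3 refers to the same model. Polynomial time for an estimator means $\mathrm{poly}(n,d,\log B)$. Lower bounds concern algorithms that meet their guarantee for all large $d$. The symbol $\bot$ denotes failure.

We use *group privacy*: replacing at most $t$ records changes probabilities by a factor of at most $e^{\varepsilon t}$.

**Fact 4.1.** *We have $\mathrm{TV}(\mathcal N(0,\sigma^2I),\mathcal N(a,\sigma^2I))\le\|a\|/\sigma$. If $\xi=(\xi_1,\xi')\in\mathbb R\times\mathbb R^{h-1}$ is rotation invariant and $0<r<1$, then*
$$\Pr[\xi\ne0,\ \|\xi'\|\le r\|\xi\|]\le r^{h-1},\qquad \Pr[\xi\ne0,\ |\xi_1|\ge r\|\xi\|]\le2e^{-hr^2/2}.$$

These are standard. The bound $r^{h-1}$ follows by rescaling the integral of the $\mathrm{Beta}(\frac{h-1}2,\frac12)$ density.

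### 4.2 A Relaxation of Deleting Records

**Definition 4.2 (Pseudo-Deletion).** Take indeterminates $v\in\mathbb R^D$ and $(w_i)_{i\in S}$ with $w_i^2=w_i$, and put $w_0=1$. A *pseudo-deletion of budget $k$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most two in $w$ and at most two in $v$, such that for all affine functions $l,l_i$ of $v$,
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}\Big(\sum_{i\in S\cup\{0\}}w_il_i\Big)^2\ge0,\qquad\tilde{\mathbb E}\sum_{i\in S}w_il^2\le k\,\tilde{\mathbb E}l^2 .$$

Here $w_i=1$ means that record $i$ is deleted. Both $w_il^2$ and $(1-w_i)l^2$ are squares of the allowed form. Given affine functions $l_i$ and $q(v)=\lambda\|v\|^2+(\text{affine})$ with $\lambda>0$, define for integers $k\ge0$
$$\mathrm{val}_k(S)=\min_{\tilde{\mathbb E}\text{ of budget }k}\tilde{\mathbb E}\Big[q(v)+\sum_{i\in S}(1-w_i)l_i(v)^2\Big].$$
Then $\mathrm{val}_0(S)$ is the ordinary minimum of $q+\sum_il_i^2$. Substituting $w_i=1$ for a new record gives
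$$\mathrm{val}_{k+1}(S\cup\{i\})\le\mathrm{val}_k(S).\tag{1}$$

The ellipsoid method [GLS88] computes $\mathrm{val}_k$ deterministically to additive error $\eta$. Its time is polynomial in $|S|$, $D$, and the logarithms of $1/\eta$, $1/\lambda$ and a bound on the coefficients. Indeed, the term $\lambda\|v\|^2$ confines the search to a bounded set. For $k\ge1$, a standard Gaussian $v$ and independent $w_i\sim\mathrm{Bernoulli}(1/(2|S|))$ give an interior point with inverse-polynomial slack.

Call vectors $(a_i)_{i\in S}$ *$t$-certified* if every pseudo-deletion of budget $t$ and every vector-valued affine map $\Delta(v)$ satisfy
$$\tilde{\mathbb E}\sum_iw_i\langle a_i,\Delta\rangle^2\le\frac12\tilde{\mathbb E}\sum_i\langle a_i,\Delta\rangle^2 .$$

**Lemma 4.3.** *Suppose the linear part of $l_i$ is $\langle a_i,Av\rangle$, for a matrix $A$ and $t$-certified vectors $a_i$. Let $v^*$ minimize $q+\sum_il_i^2$. Then for $k\le t$,*
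$$\mathrm{val}_k(S)\ge\mathrm{val}_0(S)-2k\max_il_i(v^*)^2.$$

*Proof.* Put $\delta_i=\langle a_i,A(v-v^*)\rangle$, so that $l_i=\delta_i+l_i(v^*)$. Expanding around the minimizer gives
$$q+\sum_il_i^2=\mathrm{val}_0+\lambda\|v-v^*\|^2+\sum_i\delta_i^2.$$
Moreover,
$$\tilde{\mathbb E}\sum_iw_il_i^2\le2\tilde{\mathbb E}\sum_iw_i\delta_i^2+2\sum_il_i(v^*)^2\,\tilde{\mathbb E}w_i\le\tilde{\mathbb E}\sum_i\delta_i^2+2k\max_il_i(v^*)^2.$$
Apply $\tilde{\mathbb E}$ to the identity and subtract this inequality. ∎

### 4.3 Concentration Bounds

We prove the following in Appendix A.

**Lemma 4.4 (Good Samples).** *Let $g_1,\dots,g_s\sim\mathcal N(0,I_d)$ be independent, with average $\bar g$, and let $a_i=(1,g_i)$. If $\tilde\Omega(d+t+(td)^{2/3})\le s\le n$, then with probability $0.99$:*

1. *$\max_i\|g_i\|^2=\tilde O(d)$, $\|\bar g\|^2=O(d/s)$, and $\frac s4I\preceq\sum_ia_ia_i^\top\preceq4sI$.*
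2. *$\sum_{i\in T}g_ig_i^\top\succeq\frac s4I$ for every $T$ with $|T|\ge0.999s$.*
3. *The $a_i$ are $t$-certified.*

### 4.4 One-Sided Stability to Privacy

**Lemma 4.5.** *Suppose a procedure run on the records indexed by $S$ has output law $P_S$, and that always $P_{S\cup\{i\}}\le100P_S$ as measures. Form $S$ by keeping each record independently with probability $p=\varepsilon/101$. Then running the procedure on $S$ is $\varepsilon$-DP.*

*Proof.* Let $P_-$ be the output law given $i\notin S$. It does not depend on record $i$. The unconditional law lies between $(1-p)P_-$ and $(1+99p)P_-$, and $(1+99p)/(1-p)\le e^{101p}$. ∎

Both of our algorithms are run on such a subsample. We write $n_0=pn$ and $s=|S|$. Under the hypotheses of our theorems, $n_0/2\le s\le2n_0$ with probability $0.999$.

After the rescalings below, both algorithms first replace any record of norm above $Bn^2$ by zero. This bounds all coefficients and does not affect privacy. It leaves Gaussian data unchanged with probability $0.999$.

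## 5 Covariance-Aware Mean Estimation

### 5.1 The Lower Bound

Let $\mathcal M$ be an estimator of the kind that Theorem 1.4 rules out. Rescale so that $R=2\sqrt d$, and set
$$\sigma=L^{-1/2}=\frac{2\sqrt d}B\le1,\qquad m=\lfloor d/2\rfloor,\qquad\omega=d^{-14},\qquad t=\frac{d\ell}{64\varepsilon}.$$

> **Algorithm 5.1 (The Embedded Estimator $\mathcal A$).**
>
> **Input:** $x_1,\dots,x_n\in\mathbb R^m$.
>
> 1. Draw a uniformly random $d\times d$ orthogonal matrix $O$ and independent $b,g_1,\dots,g_n\sim\mathcal N(0,I_d)$.
> 2. Run $\mathcal M$ on the records $O((x_j,0)+\sigma g_j)+b$ to obtain $\hat\mu$.
> 3. Write $O^\top(\hat\mu-b)=(z,z')\in\mathbb R^m\times\mathbb R^{d-m}$. Output $z$ if $\|z'\|\le\alpha\sigma$, and $\bot$ otherwise.

The algorithm $\mathcal A$ is $\varepsilon$-DP. Write $x+a$ for the dataset with every record shifted by $a$, and let $\bot+a=\bot$. We need two lemmas.

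**Lemma 5.2 (Embedding).**

1. *For all $x$ and $a$, $\mathrm{TV}(\mathcal A(x+a),\mathcal A(x)+a)\le\|a\|$.*
2. *If the $x_j$ are independent $\mathcal N(0,I_m)$, then $\Pr[\mathcal A(x)\ne\bot]\ge2/3-o(1)$.*
3. *If all but at most $t$ of the $x_j$ are orthogonal to a unit vector $v$, then*
$$\Pr[\mathcal A(x)\ne\bot,\ |\langle v,\mathcal A(x)\rangle|>\omega]\le e^{-d\ell/64}.$$

Given rows $U=(u_1,u_1',\dots,u_n,u_n')$, let $\mathrm{mix}(U)$ be the random dataset with records $u_j\cos\phi_j+u_j'\sin\phi_j$, where the angles $\phi_j$ are independent and uniform.

**Lemma 5.3 (Smoothing).** *Let $\mathcal A$ be any $1$-DP algorithm, and let $U$ have independent $\mathcal N(0,I_m)$ rows. For every $a\in\mathbb R^m$,*
$$\mathbb E_U\,\mathrm{TV}\big(\mathcal A(\mathrm{mix}(U)),\ \mathcal A(\mathrm{mix}(U)+a)\big)\le2n\|a\|^{1/4},$$
*where both laws are conditioned on $U$.*

We first deduce the theorem from these lemmas.

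*Proof of Theorem 1.4.* We build a $(2n,m,t)$-refuter. On input $U$, run $\mathcal A(\mathrm{mix}(U))$ independently $T=d^2$ times. Let $Q$ be the sum of $zz^\top$ over the outputs $z\ne\bot$. Accept if $\lambda_{\min}(Q)>T\omega^2$.

**Degenerate inputs.** Suppose all but $t$ rows are orthogonal to a unit vector $v$. Then so are all but $t$ records of $\mathrm{mix}(U)$. By Lemma 5.2(3), $v^\top Qv\le T\omega^2$ except with probability $Te^{-d\ell/64}=o(1)$.

**Gaussian inputs.** Let $\nu$ be the law of $\mathcal A(\mathrm{mix}(U))$ given $U$. Unconditionally, $\mathrm{mix}(U)$ is a standard Gaussian dataset, so $\mathbb E\,\nu(\mathbb R^m)\ge0.66$ for large $d$. Hence $\nu(\mathbb R^m)\ge0.1$ with probability at least $0.56/0.9>0.62$.

Let $\rho=d^{-13}$. The two bounds on $n$ imply $\ell/\varepsilon\le d$, and so $n\le d^2$. By Lemmas 5.2(1) and 5.3, the expected distance between $\nu$ and its translate by $\rho e_i$ is at most $2n\rho^{1/4}+\rho\le3d^{-5/4}$. By Markov's inequality, with probability $1-o(1)$ this distance is at most $0.01$ for all $i\le m$. Fix a $U$ with both properties.

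For any unit vector $v$, consider the slab
$$K=\{z:|\langle v,z\rangle|<\rho/(2\sqrt m)\}.$$
Some coordinate has $|v_i|\ge1/\sqrt m$, and then $K+\rho e_i$ is disjoint from $K$. So $\nu(\mathbb R^m\setminus K)\ge\nu(K)-0.01$. Since $\nu(\mathbb R^m)\ge0.1$, this gives $\nu(\mathbb R^m\setminus K)\ge0.045$.

Complements of slabs have VC dimension $O(m)=o(T)$. By uniform convergence, with probability $1-o(1)$, every such complement contains at least $0.04T$ outputs. Then
$$\lambda_{\min}(Q)\ge0.01\,T\rho^2/m>T\omega^2.$$
So the test accepts with probability at least $0.6$.

**Parameters.** With $N=2n$ we have $N\ge m$, $t\le N/2$, and $N^3\le8\cdot64^2t^2d^{2-3\gamma}\le t^2m^{2-\gamma}$ for large $d$. This contradicts Conjecture 1.3. ∎

*Proof of Lemma 5.2.* For (1), shifting the input by $a$ is the same as replacing $b$ by $b+O(a,0)$ and adding $a$ to the output. Apply Fact 4.1 conditionally on $O$.

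For (2), condition on $O$ and $b$. The records given to $\mathcal M$ are Gaussian with mean $b$ and covariance $O\,\mathrm{diag}((1+\sigma^2)I_m,\sigma^2I_{d-m})O^\top$. With probability $1-o(1)$ we have $\|b\|\le R$, so this is an instance of Problem 1.2. Error at most $\alpha$ implies $\|z'\|\le\alpha\sigma$.

For (3), replace the exceptional $x_j$ by zero. By group privacy, this costs a factor $e^{\varepsilon t}$. Let $W$ be any orthogonal map of $E=\mathrm{span}(v)\times\mathbb R^{d-m}$, extended by the identity on $E^\perp$. It fixes every $(x_j,0)$.

The substitution $(O,g_j)\mapsto(OW,W^\top g_j)$ preserves the joint law and leaves the input of $\mathcal M$ unchanged. It multiplies $(z,z')$ by $W^\top$. Hence $\xi=(\langle v,z\rangle,z')$ is rotation invariant.

On the event in question, $\xi\ne0$ and $\|z'\|\le r\|\xi\|$, where
$$r=\alpha\sigma/\omega\le d^{15}e^{-\ell}\le e^{-\ell/16}.$$
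The last step uses $\ell\ge16\log d$. By Fact 4.1, the probability is at most $e^{\varepsilon t}r^{d/2}\le e^{-d\ell/64}$. ∎

*Proof of Lemma 5.3.* Shift the records one at a time. It suffices to bound the cost of shifting record $j$ by $2\|a\|^{1/4}$. By convexity of total variation, we may condition on all other rows and angles.

Regard the output law as a function of the $j$-th record $x$. By privacy, it has a density $f_o(x)\in[0,e]$ at the outcome $o$, relative to the output law $P$ for $x=0$. Put
$$h_o(x)=f_o(x)-f_o(x+a),\qquad x_\phi=u_j\cos\phi+u'_j\sin\phi.$$
The expected distance is
$$\tfrac12\,\mathbb E_{o\sim P}\,\mathbb E_{u_j,u_j'}\big|\mathbb E_\phi\,h_o(x_\phi)\big|.\tag{2}$$

Fix $o$ and two angles $\phi,\psi$. Given $x_\phi$, the vector $x_\psi$ is Gaussian with covariance $\sin^2(\phi-\psi)I$. By Fact 4.1,
$$\big|\mathbb E[h_o(x_\psi)\mid x_\phi]\big|\le e\min\Big\{1,\frac{\|a\|}{|\sin(\phi-\psi)|}\Big\}\le e\sqrt{\frac{\|a\|}{|\sin(\phi-\psi)|}}.$$
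We have $|h_o|\le e$ and $\mathbb E|\sin\phi|^{-1/2}\le2$. Therefore
$$\mathbb E_{u_j,u_j'}\big(\mathbb E_\phi h_o(x_\phi)\big)^2=\mathbb E_{\phi,\psi}\,\mathbb E_{u_j,u_j'}[h_o(x_\phi)h_o(x_\psi)]\le2e^2\|a\|^{1/2}.$$
By Cauchy–Schwarz, (2) is at most $(e/\sqrt2)\|a\|^{1/4}\le2\|a\|^{1/4}$. ∎

### 5.2 The Algorithm

Rescale so that $L=1$ and $R=B$. Set
$$\lambda=B^{-2},\qquad\beta=(n_0/10)^2,\qquad t=\lceil d\log(16\beta B^4)\rceil=\tilde O(d\log B).$$
Let $\Omega$ be the ball of radius $2B$. Its uniform density is $u=1/\mathrm{vol}(\Omega)\ge(4B)^{-d}$.

**The proposal.** Define
$$G_S=\lambda I+\sum_{i\in S}(1,x_i)(1,x_i)^\top,\qquad c_S=\frac{\sum_{i\in S}x_i}{s+\lambda}.$$
Let $C_S\succeq\lambda I$ be the Schur complement of the top-left entry of $G_S$. Block inversion gives
$$(1,x)^\top G_S^{-1}(1,z)=\frac1{s+\lambda}+(x-c_S)^\top C_S^{-1}(z-c_S).\tag{3}$$

For a candidate $z$, define $\mathrm{val}_k(S,z)$ using
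$$q(v)=\lambda\|v\|^2-2\sqrt\beta\langle(1,z),v\rangle,\qquad l_i(v)=\langle(1,x_i),v\rangle.$$
Then $v^*=\sqrt\beta\,G_S^{-1}(1,z)$ and $\mathrm{val}_0=-\beta(1,z)^\top G_S^{-1}(1,z)$. By (3), the density of $\mathcal N(c_S,C_S/\beta)$ is
$$p_S(z)=\kappa_Se^{\mathrm{val}_0(S,z)/2},\qquad\kappa_S=\Big(\frac\beta{2\pi}\Big)^{d/2}\det(C_S)^{-1/2}\,e^{\beta/(2(s+\lambda))}.$$
Schur complements are monotone, so $\kappa_S$ does not increase when a record is added.

**The stabilized exponent.** We replace $\mathrm{val}_0$ by
$$W(S,z)=\max_{0\le k\le t}\Big\{k-t+\min_{0\le j\le k}\big(j+\mathrm{val}_j(S,z)\big)\Big\}\le\mathrm{val}_0(S,z).$$

> **Algorithm 5.4 (Mean Estimation on the Subsample $S$).**
>
> 1. With probability $0.01$, output a uniform point of $\Omega$. With probability $0.04$, output $\bot$. Otherwise continue.
> 2. Draw $z\sim\mathcal N(c_S,C_S/\beta)$. Output $\bot$ if $z\notin\Omega$.
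> 3. Compute $\hat W\in[W-0.02,W]$. Output $z$ with probability $e^{(\hat W-\mathrm{val}_0)/2}$, and $\bot$ otherwise.

*Proof of Theorem 1.5.* The running time is polynomial by Section 4.2.

**Privacy.** Let $h_S=\kappa_Se^{W(S,\cdot)/2}$ on $\Omega$, and let $S'=S\cup\{i\}$. By (1), for $k\ge1$, term $k$ of $W(S',z)$ exceeds term $k-1$ of $W(S,z)$ by at most $2$. The term $k=0$ contributes density
$$e^{-t/2}p_{S'}(z)\le e^{-t/2}(\beta B^2)^{d/2}\le u.$$
Thus $h_{S'}\le e\,h_S+u$.

The output density on $\Omega$ is $0.95\hat h_S+0.01u$, where $0.99h_S\le\hat h_S\le h_S$. So it grows by a factor of at most $100$ from $S$ to $S'$. The same holds for $\bot$, whose probability is always at least $0.04$. Lemma 4.5 applies.

**Accuracy of the proposal.** Write $x_i=\mu+\Sigma^{1/2}g_i$ and condition on Lemma 4.4. With $\bar x$ the average over $S$,
$$C_S=\sum_{i\in S}(x_i-\bar x)(x_i-\bar x)^\top+\lambda I+\frac{s\lambda}{s+\lambda}\bar x\bar x^\top.$$
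Taking Schur complements in Lemma 4.4(1) places the first term between $\frac s4\Sigma$ and $4s\Sigma$. Since $\Sigma\succeq I$, we have $\|\Sigma^{-1/2}\bar x\|\le2B$, so the other two terms sum to at most $5\Sigma$. Hence $\frac s4\Sigma\preceq C_S\preceq5s\Sigma$, and
$$\|\Sigma^{-1/2}(c_S-\mu)\|\le\|\bar g\|+2B\lambda/s=O(\sqrt{d/s}).$$

Write $z=c_S+\beta^{-1/2}C_S^{1/2}g$ with $g$ standard Gaussian. With probability $0.999$, the error of $z$ is $O(\sqrt{d/n_0})\le\min\{\alpha,1\}$. As $\Sigma\preceq B^2I$, this also gives $z\in\Omega$.

**Acceptance.** By (3),
$$l_i(v^*)=\frac{\sqrt\beta}{s+\lambda}+\langle C_S^{-1/2}(x_i-c_S),g\rangle.$$
The first term is at most $0.2$. The second is Gaussian with variance $\tilde O(d/s)$. So with probability $0.999$, $|l_i(v^*)|\le0.7$ for all $i$.

The vectors $(1,x_i)$ are a common linear image of the $a_i$. Lemma 4.3 therefore gives $j+\mathrm{val}_j\ge\mathrm{val}_0$ for all $j\le t$. Hence $W=\mathrm{val}_0$, and $z$ is accepted with probability at least $0.99$. The overall success probability is at least $0.95\cdot0.98\cdot0.99>0.9$. ∎

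## 6 Regression

### 6.1 The Algorithm

Rescale so that $R=1$ and $L=B^2$. Let $\tau=c\,n_0\alpha^2/d$ for a small absolute constant $c$. Define $\mathrm{val}_k(S)$ using $q(v)=\|v\|^2$ and $l_i(v)=\langle x_i,v\rangle-y_i$.

Let $\mathcal L_S=q+\sum_{i\in S}l_i^2$, with minimizer $v^*$, and let $G_S=I+\sum_{i\in S}x_ix_i^\top$. Put
$$F(S)=\min_{T\subseteq S}\big(\log\det G_T+|S\setminus T|\big),\qquad H(S)=\min_{0\le k\le s}\big(k+\mathrm{val}_k(S)/\tau\big).$$
The function $T\mapsto\log\det G_T$ is submodular, so $F$ is computable in polynomial time [Sch00]. Clearly $F\le\log\det G_S$ and $H\le\mathrm{val}_0/\tau$.

> **Algorithm 6.1 (Regression on the Subsample $S$).**
>
> 1. Compute $F$ and $\hat H\in[H-0.02,H]$.
> 2. With probability $0.95\exp\big(\frac12(F-\log\det G_S+\hat H-\mathrm{val}_0/\tau)\big)$, output $\hat\theta\sim\mathcal N(v^*,\tau G_S^{-1})$. Otherwise output $\bot$.

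*Proof of Theorem 1.7(1).* **Privacy.** Up to a factor in $[0.99,1]$, the output density at $v$ is
$$0.95\,(2\pi\tau)^{-d/2}\exp\Big(\frac{F(S)+H(S)}2-\frac{\mathcal L_S(v)}{2\tau}\Big).$$
Adding a record does not decrease $\mathcal L_S$. It raises $F$ by at most $1$, and by (1) it raises $H$ by at most $1$. The outcome $\bot$ always has probability at least $0.05$. Lemma 4.5 applies.

**Acceptance.** Write $x_i=\Sigma^{1/2}g_i$, and condition on Lemma 4.4 with $t=\lceil4n_0/\tau\rceil=O(1+d/\alpha^2)$.

We first show that $F=\log\det G_S$. If $|S\setminus T|>s/1000$, then
$$\log\det G_S-\log\det G_T\le d\log(1+4sB^2)\le|S\setminus T|.$$
Otherwise $G_T\succeq\frac s4\Sigma$, and
$$\log\det G_S-\log\det G_T\le\sum_{i\in S\setminus T}x_i^\top G_T^{-1}x_i\le\frac4s\sum_{i\in S\setminus T}\|g_i\|^2\le|S\setminus T|.$$

Next we show that $H=\mathrm{val}_0/\tau$. In matrix form, $y=X\theta+\zeta$ with $\zeta$ standard Gaussian. The residual vector at $v^*$ is $-(I+XX^\top)^{-1}(X\theta+\zeta)$. The contribution of $\theta$ has norm at most $1$. Each coordinate of the contribution of $\zeta$ is Gaussian with variance at most $1$. So with probability $0.999$,
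$$2\max_il_i(v^*)^2=O(\log n)\le\tau,\qquad\mathrm{val}_0\le1+\|\zeta\|^2\le4n_0.$$

For $k\le t$, Lemma 4.3 gives $k+\mathrm{val}_k/\tau\ge\mathrm{val}_0/\tau$. For $k>t$, the same holds because $\mathrm{val}_k\ge0$ and $t\ge\mathrm{val}_0/\tau$. The algorithm thus outputs a vector with probability at least $0.95\cdot0.99$.

**Accuracy.** For a standard Gaussian $g$,
$$G_S^{1/2}(\hat\theta-\theta)=G_S^{-1/2}X^\top\zeta-G_S^{-1/2}\theta+\sqrt\tau\,g.$$
With probability $0.999$, this has squared norm $O(d+\tau d)$. Since $G_S\succeq\frac s4\Sigma$, the squared error is $O(d/n_0+c\alpha^2)\le\alpha^2$. The overall success probability again exceeds $0.9$. ∎

### 6.2 The Lower Bound

We again hide the degenerate direction among padding coordinates. Here an accurate estimate must have correlation $\Omega(1/\alpha)$ with a hidden direction. That happens by chance with probability $e^{-\Omega(d/\alpha^2)}$, which explains why the bound weakens as $\alpha$ grows.

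*Proof of Theorem 1.7(2).* The bounds on $n$ imply $\alpha\le d^{1/4}$. Rescale so that $R=1$, and set
$$m=\lfloor d/2\rfloor,\qquad h=d+1-m,\qquad t=\frac d{4000\alpha^2\varepsilon},\qquad C=\mathrm{diag}((1+d^2)I_m,I_h).$$

**The refuter.** On input $u_1,\dots,u_n\in\mathbb R^m$, do the following.

1. Draw $b\sim\mathcal N(0,I_m)$. Let $a=(b,e_1)\in\mathbb R^m\times\mathbb R^h$ and $\chi=\sqrt{a^\top C^{-1}a}\,/\|a\|$.
2. Draw a uniformly random orthogonal matrix $O$ subject to $Oa=\|a\|e_{d+1}$.
3. Draw independent $g_j\sim\mathcal N(0,I_{d+1})$, and define records by $(x_j,y_j/\chi)=O((d\,u_j,0)+g_j)$.
4. Run the estimator to obtain $\hat\theta$, and let $\varphi=O^\top(-\hat\theta,\chi)$. Accept if $\varphi^\top C\varphi\le1+\alpha^2$.

**Gaussian inputs.** Given $b$ and $O$, the vector $(x_j,y_j/\chi)$ has covariance $OCO^\top$. The last diagonal entry of its inverse is $\chi^2$, so $y_j$ has variance $1$ given $x_j$. This is a regression model with some $\theta$ and with $\Sigma\preceq(1+d^2)I\preceq LI$.

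For a fresh sample $(x,y)$,
$$\varphi^\top C\varphi=\mathbb E(y-\langle\hat\theta,x\rangle)^2=1+\|\Sigma^{1/2}(\hat\theta-\theta)\|^2.$$
Taking $\hat\theta=\theta$ and using $C\succeq I$ shows that $\|\theta\|\le1$. So this is an instance of Problem 1.6, and the test accepts with probability at least $2/3$.

**Degenerate inputs.** Suppose all but $t$ rows are orthogonal to a unit vector $v$, and let $b_v=\langle b,v\rangle$. Except with probability $0.08+o(1)$, we have $|b_v|\ge0.1$ and $\|b\|\le2\sqrt d$. Fix such a $b$. Replace the exceptional rows by zero, at the cost of a factor $e^{\varepsilon t}$.

Let $E=(\mathrm{span}(v)\times\mathbb R^h)\cap a^\perp$, which has dimension $h$. Orthogonal maps of $E$ fix $a$ and every $(u_j,0)$. The substitution in the proof of Lemma 5.2(3) shows that the projection of $\varphi$ to $E$ is rotation invariant.

Write $\varphi=(\varphi_1,\varphi_2)\in\mathbb R^m\times\mathbb R^h$. Acceptance implies $\|\varphi\|\le2\alpha$ and $\|\varphi_1\|\le2\alpha/d$. We always have $\langle\varphi,a\rangle=\chi\|a\|\ge1$. So acceptance also implies
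$$\langle\varphi_2,e_1\rangle\ge1-\|\varphi_1\|\|b\|\ge1-o(1).$$
The unit vector $f=(v,-b_ve_1)/\sqrt{1+b_v^2}$ lies in $E$, and it then satisfies
$$|\langle\varphi,f\rangle|\ge\frac{|b_v|}{\sqrt{1+b_v^2}}-o(1)\ge\frac1{11}\ge\frac{\|\varphi\|}{22\alpha}.$$

By Fact 4.1, this has probability at most $2e^{-d/(2000\alpha^2)}$. After multiplying by $e^{\varepsilon t}$, it is still $o(1)$. So the test accepts with probability at most $0.1$ for large $d$.

**Parameters.** We have built an $(n,m,t)$-refuter with $n\ge m$, $t\le n/2$ and $n^3\le4000^2t^2d^{2-3\gamma}\le t^2m^{2-\gamma}$. This contradicts Conjecture 1.3. ∎

## Appendix A. Proof of Lemma 4.4

We use two published facts.

**Fact A.1 [DS01].** *For $s\ge d$, the singular values of an $s\times d$ standard Gaussian matrix lie within $\sqrt d+r$ of $\sqrt s$, except with probability $2e^{-r^2/2}$.*

**Fact A.2 [Tro16].** *Independent positive semidefinite $D\times D$ random matrices $A_j$ satisfy*
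$$\mathbb E\Big\|\sum_jA_j\Big\|\le2\Big\|\sum_j\mathbb EA_j\Big\|+O(\log2D)\,\mathbb E\max_j\|A_j\|.$$

Item (1) follows from Fact A.1 and $\chi^2$ tail bounds. For item (2), apply Fact A.1 with $r=\sqrt s/4$, and take a union bound over the at most $e^{s/100}$ sets $T$.

For item (3), put $\Phi_i=g_ig_i^\top-I$. Let $M$ be the symmetric block matrix with $M_{ii}=0$ and $M_{ij}=\Phi_j\Phi_i$ for $i\ne j$. Note the order of the factors.

**Lemma A.3.** $\mathbb E\|M\|=\tilde O(s+d\sqrt s)$.

*Proof of item (3).* By Markov's inequality, we may assume $\|M\|=\tilde O(s+d\sqrt s)$. We have $\Phi_i^2\preceq\|g_i\|^2g_ig_i^\top+I$, so item (1) gives $\|\sum_i\Phi_i^2\|=\tilde O(sd)$.

Fix a pseudo-deletion of budget $t$ and an affine map $\Delta=(\Delta_0,\delta)$ into $\mathbb R\times\mathbb R^d$. Let
$$\rho=\tilde{\mathbb E}\|\delta\|^2,\qquad Y_{ij}=\tilde{\mathbb E}[w_iw_j\delta\delta^\top].$$
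The block matrix $Y=(Y_{ij})_{i,j\in S}$ is positive semidefinite and has trace at most $t\rho$. Each block is symmetric, and $Y_{ii}\preceq\tilde{\mathbb E}\delta\delta^\top$. Symmetry of the blocks lets us swap $\Phi_i$ and $\Phi_j$, so
$$\tilde{\mathbb E}\Big\|\sum_iw_i\Phi_i\delta\Big\|^2=\sum_i\langle\Phi_i^2,Y_{ii}\rangle+\langle M,Y\rangle\le\tilde O(sd+ts+td\sqrt s)\,\rho\le\Big(\frac s{32}\Big)^2\rho.$$
The last step uses the assumed lower bound on $s$, which also gives $t\le s/32$. By Cauchy–Schwarz for $\tilde{\mathbb E}$,
$$\tilde{\mathbb E}\sum_iw_i\langle g_i,\delta\rangle^2=\tilde{\mathbb E}\sum_iw_i\|\delta\|^2+\tilde{\mathbb E}\Big\langle\delta,\sum_iw_i\Phi_i\delta\Big\rangle\le\frac s{16}\rho.$$
Together with item (1), this yields
$$\tilde{\mathbb E}\sum_iw_i\langle a_i,\Delta\rangle^2\le2t\,\tilde{\mathbb E}\Delta_0^2+\frac s8\rho\le\frac s8\tilde{\mathbb E}\|\Delta\|^2\le\frac12\tilde{\mathbb E}\sum_i\langle a_i,\Delta\rangle^2.\qquad∎$$

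*Proof of Lemma A.3.* For $J\subseteq[s]$, let $M^J$ keep only the blocks with $i\in J$ and $j\notin J$. For a uniformly random $J$, we have $M=4\,\mathbb E_JM^J$. So it suffices to bound $\mathbb E\|M^J\|$ for each fixed $J$.

Let $K_j=(\Phi_j\Phi_i)_{i\in J}$ be the $j$-th block column. Then $\|M^J\|^2=\|\sum_{j\notin J}K_jK_j^\top\|$, and the summands are independent given $(g_i)_{i\in J}$. We bound the two terms of Fact A.2.

**The mean.** For every matrix $A$, we have $\mathbb E\langle\Phi_j,A\rangle^2\le2\|A\|_F^2$. Let
$$\Gamma=\Big\|\sum_{i\in J}\mathrm{vec}(\Phi_i)\mathrm{vec}(\Phi_i)^\top\Big\|.$$
Fact A.2 gives $\mathbb E\Gamma=\tilde O(s+d^2)$. For a block vector $y=(y_i)_{i\in J}$, the $c$-th coordinate of $K_j^\top y$ is $\langle\Phi_j,\sum_i\Phi_ie_cy_i^\top\rangle$. Therefore
$$\mathbb E_{g_j}\|K_j^\top y\|^2\le2\sum_c\Big\|\sum_i\Phi_ie_cy_i^\top\Big\|_F^2=2\sum_b\Big\|\sum_i(y_i)_b\Phi_i\Big\|_F^2\le2\Gamma\|y\|^2.$$

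**The maximum.** We have $\|K_j\|^2=\|\sum_{i\in J}\Phi_i\Phi_j^2\Phi_i\|$ and $\Phi_ig_j=\langle g_i,g_j\rangle g_i-g_j$. Hence
$$\|K_j\|^2\le2\|g_j\|^2\Big(\max_{i\ne j}\langle g_i,g_j\rangle^2\,\Big\|\sum_ig_ig_i^\top\Big\|+s\|g_j\|^2\Big)+\Big\|\sum_i\Phi_i^2\Big\|.$$
By Gaussian tail bounds, the quantities $\max_j\|g_j\|^2$, $\max_{i\ne j}\langle g_i,g_j\rangle^2$ and $\|\sum_ig_ig_i^\top\|$ have $L^3$ norms $\tilde O(d)$, $\tilde O(d)$ and $O(s)$ respectively. Hölder's inequality gives $\mathbb E\max_j\|K_j\|^2=\tilde O(d^2s)$.

Apply Fact A.2 conditionally on $(g_i)_{i\in J}$ and then average. This gives
$$\mathbb E\|M^J\|^2\le4s\,\mathbb E\Gamma+\tilde O(d^2s)=\tilde O(s^2+d^2s).\qquad∎$$
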